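# Constant Regret of Self-Play in Two-player General-sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-play in episodic general-sum Markov games with $S$ states, $A$ actions per player and $K$ episodes of length $H$, where each player observes only its own action-value function. Erez et al. asked whether efficient players can all attain sublinear regret in this model. The best general bound we know of in the literature is $O(K^{1-3/(3H+1)})$. We settle the two-player case with a polynomial-time algorithm whose swap regret is $O(H^2SA^2\log A)$ with high probability, independently of $K$. The players have no shared randomness and no side channel; they coordinate through the policies they play in the first $3AH$ episodes. The same bound holds for any fixed number of players when the game is known. Dynamic regret is at most linear in the path length of the comparator, up to a logarithmic factor. We build on two ideas from the dynamic regret analysis of Fei et al.: evaluating a policy before committing to it, and holding the comparator's visitation measure fixed.

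## 1 Introduction

A player who learns in a repeated game is usually judged by its regret. Against an adversary, regret grows like the square root of the number of rounds. Much more is possible in self-play, where all players follow the same algorithm. In normal-form games, both external regret [1, 18, 23] and swap regret [20] can then be bounded independently of the number of rounds.

Far less is known once the game has states. No-regret learning against an arbitrary opponent in a Markov game is intractable [2, 19], so Erez et al. [11] asked whether it is possible in self-play. The conference version of their paper reported swap regret $\tilde O(K^{3/4})$. A later addendum records an error in the proof, and the corrected bound contains a factor that can make it vacuous. Yorulmaz, Aydın and Başar [24] subsequently proved regret $O(K^{1-3/(3H+1)})$. To reach a small average regret, that bound needs a number of episodes exponential in $H$.

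The difficulty remains when the game is known. One can compute a correlated equilibrium by backward induction and sample $K$ policy profiles from it, but the sampling error is of order $\sqrt K$. A Nash equilibrium would give zero regret, but finding one is PPAD-hard [8].

We compute an intermediate object, which we call a *flat equilibrium*. It is a mixture of product strategies that all give nearly the same payoffs, and under which a deviation loses on average in proportion to how much its gain fluctuates. Sampling from flat equilibria incurs only constant regret.

**Our contributions.**

- We give an algorithm, FLAT, for known games with any fixed number of players. It runs in polynomial time and has regret independent of $K$.
- We give a decentralized version, D-FLAT, for unknown two-player games under the feedback model of [11]. Its regret is independent of $K$ with exact feedback, and logarithmic in $K$ when feedback has error of order $1/K$.
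- We bound the dynamic regret of both algorithms by $\tilde O(1+P_K)$, up to polynomial factors in the size of the game, where $P_K$ is the comparator's path length. Neither algorithm needs to know $P_K$.

**Related work.** Our starting point is the work of Fei, Yang, Wang and Xie [12] on single-agent MDPs with changing rewards; see Section 2.3. V-learning [16] and its accelerated relatives [7] output a correlated policy after learning, but do not bound the regret of the policies actually played. Foster, Golowich and Kakade [13] show that playing Markov policies with sublinear regret against *all* history-dependent deviations is PPAD-hard, even for two players and a known game.

The closest equilibrium notion is the *constant-expectation correlated equilibrium* of Anagnostides et al. [3]. There, a player's conditional payoff is nearly the same for each of its private recommendations. They compute it by linear programming over a grid of payoff vectors, and obtain an approximation scheme for normal-form correlated equilibria of Markov games with a fixed number of players. Our flatness condition is the analogue for a public signal. We also need each component to be a product distribution, and we need a variance margin, so our computation is different.

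We borrow several other tools. Iterating a look-ahead step to a fixed point is due to [21, 22]. A multiplicative correction that produces a negative quadratic term appears in [23]. Stability of stationary distributions through the tree theorem is used in [9]. Our stage solver combines regret matching [15] with the interpolated fixed points of deterministic calibration [17]. Our concentration argument combines the Bernstein condition [5] with the moment method for limited independence [6]. Conveying payoffs through play is a known device [10, 14].

**Notations.** Let $[n]=\{1,\dots,n\}$, and let $y^+$ be the coordinatewise positive part of $y$. The symbol $\lesssim$ hides universal constants. With $m$ players and action set $\mathcal A$, the set of mixed action profiles is $\mathcal X=\Delta(\mathcal A)^m$, with norm $\|x\|=\max_i\|x_i\|_1$. Functions on $\mathcal A^m$ are extended to $\mathcal X$ by taking expectations under the product distribution. If such a function is bounded by $1$ in absolute value, its extension is $m$-Lipschitz.

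## 2 Preliminaries

### 2.1 Episodic Markov games and regret

There are $m\ge2$ players with action set $\mathcal A=[A]$, where $A\ge2$. Smaller action sets can be padded with copies. The $S$ states are partitioned into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. A joint action $\mathbf a$ at state $s$ gives player $i$ the reward $r_i(s,\mathbf a)\in[0,1]$ and leads to the next layer according to $\mathcal P(\cdot\mid s,\mathbf a)$.

A *profile* $\pi$ assigns a point $\pi(s)\in\mathcal X$ to each state, so it consists of one Markov policy per player. With values equal to zero after layer $H$, define

$$U_i^\pi(s,\mathbf a)=r_i(s,\mathbf a)+\mathbb E_{s'\sim\mathcal P(\cdot\mid s,\mathbf a)}V_i^\pi(s'),$$

$$V_i^\pi(s)=U_i^\pi(s,\pi(s)),\qquad Q_i^\pi(s,a)=U_i^\pi\big(s,(a,\pi_{-i}(s))\big).$$

For $s\in\mathcal S_h$, the function $U_i^\pi(s,\cdot)$ depends only on the part of $\pi$ after layer $h$.

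A *deviation* $\phi$ assigns a map $\phi_\tau:\mathcal A\to\mathcal A$ to each history $\tau=(s_1,\mathbf a_1,\dots,s_h)$. Under $\phi\diamond\pi$, player $i$ draws $a\sim\pi_i(s_h)$ and plays $\phi_\tau(a)$, while the others follow $\pi$. If $\pi^k$ is played in episode $k$, the regret against a finite class $\Phi$ is

$$\mathrm{Regret}_i(\Phi)=\max_{\phi\in\Phi}\sum_{k\in[K]}\Big[V_i^{\phi\diamond\pi^k}(s_1)-V_i^{\pi^k}(s_1)\Big].$$

The *swap regret* of [11] corresponds to the $A^{SA}$ deviations for which $\phi_\tau$ depends only on the current state. External regret corresponds to the $A^S$ deterministic Markov policies.

For Markov policies $\mu^1,\dots,\mu^K$ of player $i$, define the dynamic regret and the path length by

$$\text{D-Regret}_i=\sum_{k\in[K]}\Big[V_i^{\mu^k,\pi^k_{-i}}(s_1)-V_i^{\pi^k}(s_1)\Big],\qquad P_K=\sum_{k=2}^K\sum_s\|\mu^k(s)-\mu^{k-1}(s)\|_1 .$$

### 2.2 Model assumptions

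In the decentralized setting, a player knows its index, the layers, $A$, $K$ and the parameters of the algorithm. It has private random bits. It is not given the rewards, the transitions or the opponent's actions. We consider two kinds of feedback.

**Assumption 1 (Exact feedback [11]).** After episode $k$, player $i$ observes $Q_i^{\pi^k}(s,a)$ for all $s$ and $a$.

**Assumption 2 (Inexact feedback).** Player $i$ observes these values with arbitrary, possibly adaptive, errors of size at most $1/(100K)$.

The data of the game are rational. As in [13], polynomial time allows polynomial dependence on $K$ as well as on the description of the game.

### 2.3 Connection with non-stationary MDPs

Let $\tau_h$ be the history at layer $h$. Summing $r_i(s_h,\mathbf a_h)+V_i^\pi(s_{h+1})-V_i^\pi(s_h)$ along a trajectory gives the performance difference identity

$$V_i^{\phi\diamond\pi}(s_1)-V_i^\pi(s_1)=\sum_{h\in[H]}\mathbb E_{\phi\diamond\pi}\Big[\sum_a\pi_i(a\mid s_h)\big(Q_i^\pi(s_h,\phi_{\tau_h}(a))-Q_i^\pi(s_h,a)\big)\Big].\tag{1}$$

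The expectation is under the comparator's visitation measure. When this measure changes between episodes, regret bounds at individual states cannot simply be added.

Fei et al. [12] meet this obstacle because their comparator moves. They freeze its visitation measure within each restart period and charge the discrepancy to the path length. In a game the measure moves with the opponents, whose path length may be linear in $K$. We freeze it by conditioning: the measure at layer $h$ depends only on earlier layers, and we draw the layers independently.

## 3 Algorithms

We present **F**ixed-point **L**ook-**A**head with **T**argets (FLAT) and its decentralized version. Throughout, $\eta=1/(4mA)$. For a normal-form game $u=(u_i)_{i\in[m]}$ with payoffs in $[0,1]$, put

$$g_{iab}(x)=u_i(b,x_{-i})-u_i(a,x_{-i}),\qquad f_{iab}(x)=x_i(a)\big(g_{iab}(x)+\eta\,g_{iab}(x)^2\big).$$

### 3.1 FLAT

**Definition 1.** A finitely supported distribution $\nu$ on $\mathcal X$ is an *$\epsilon$-flat equilibrium* of $u$ if the following hold.

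- *Flatness:* $|u_i(x)-u_i(x')|\le\epsilon$ for all $i$ and all $x,x'$ in the support of $\nu$.
- *Margin:* $\mathbb E_{x\sim\nu}f_{iab}(x)\le\epsilon$ for all $i,a,b$.

Without its quadratic term, the margin condition would define an approximate correlated equilibrium.

The quadratic term comes from a look-ahead step. The algorithm POWER++ of [12] forms a provisional policy, evaluates it, and tilts the previous iterate by the result. We tilt weights on action swaps in the same way, using $1+\eta g$ in place of an exponential, and repeat until the provisional and final policies agree.

Let $\lambda$ be a positive vector indexed by $\mathcal E=\{(i,a,b):a\ne b\}$. For $x\in\mathcal X$, define $F_\lambda(x)\in\mathcal X$ as follows. Its $i$-th component is the stationary distribution of the continuous-time chain on $\mathcal A$ with rates

$$\kappa_{ab}=\lambda_{iab}\big(1+\eta\,g_{iab}(x)\big).\tag{2}$$

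Lemma 1 shows that $F_\lambda$ is a contraction, and that its fixed point $X(\lambda)$ satisfies $\langle\lambda,f(X(\lambda))\rangle=0$.

To obtain flatness, the subroutine SolveStage keeps a separate learner for each target payoff vector on a grid. A learner is updated only in rounds whose payoffs are close to its target. Choosing which learners to use is a fixed-point problem in dimension $m$, which can be solved by exhaustive search. Appendix A gives the details.

**Algorithm 1: FLAT**

1. For $h=H,\dots,1$ and each $s\in\mathcal S_h$:
   - Form the stage game $u^s=U^{\bar\pi}(s,\cdot)/H$, using the reference profile $\bar\pi$ already chosen on later layers.
   - Compute $\nu_s=\text{SolveStage}(u^s,1/(KH))$.
   - Set $\bar\pi(s)$ to any point in the support of $\nu_s$.
2. Draw $\pi^k(s)\sim\nu_s$ independently for all $k$ and $s$. Play $\pi^k$ in episode $k$.

### 3.2 D-FLAT

Now let $m=2$. At each state, either both players' payoffs depend appreciably on the opponent's action, or at least one player's do not. In the first case, they can exchange messages through their feedback. In the second, the stage game has an approximate pure equilibrium that they can find directly.

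Let $\zeta$ be the largest power of two not exceeding $1/(18KH)$. Let $N$ be the number of rounds of SolveStage at accuracy $\zeta$, which also bounds the support size of its output. Fix a field $\mathbb F$ whose size is the least power of two that is at least $\max\{K,2N/\zeta\}$. Fix distinct elements $\alpha_1,\dots,\alpha_K\in\mathbb F$.

While processing layer $h$, the players follow $\bar\pi$ on later layers and play action $1$ on earlier layers. A *block* consists of $A$ episodes. A player *signals* $z\in[0,1]$ at $s\in\mathcal S_h$ if, in the $b$-th episode of the block, it plays $b$ with probability $z$ and action $1$ otherwise.

Write $u_i^s(a;b)$ for the stage payoff of player $i$ when it plays $a$ and its opponent plays $b$. If the opponent signals $z$, then in the $b$-th episode

$$Q_i^{\pi}(s,a)/H=(1-z)\,u_i^s(a;1)+z\,u_i^s(a;b).\tag{3}$$

All messages are bit strings of publicly known length. Under Assumption 1, a message is sent in one block, as the binary expansion of $z$. Under Assumption 2, it is sent one bit per block, with $z\in\{0,1\}$.

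**Algorithm 2: D-FLAT**, with an even parameter $q\ge2$

1. For $h=H,\dots,1$, in parallel over $s\in\mathcal S_h$:
   - *Probe.* Both players signal $1$. Player $i$ divides its feedback by $H$, clips to $[0,1]$, and rounds to the nearest multiple of $\zeta$. This gives a table $\tilde u_i(a;b)$.
   - *Test.* Player $i$ is *receptive* at $s$ if $|\tilde u_i(a;b)-\tilde u_i(a;1)|>4\zeta$ for some $a,b$. If so, it sets $\hat u_i=\tilde u_i$. Otherwise it sets $\hat u_i(a;b)=\tilde u_i(a;1)$ for all $a,b$.
   - *Exchange.* Each player sends its table $\hat u_i$.
   - *Solve, if both are receptive.* Each computes $\text{SolveStage}(\hat u,\zeta)$, rounds the probabilities down to multiples of $1/|\mathbb F|$, and gives the remainder to the first support point. The result is stored as a list $L_s:\mathbb F\to\mathcal X$ of equally likely entries.
   - *Solve, otherwise.* A non-receptive player chooses the first maximizer of $\hat u_i(\cdot\,;1)$. A receptive player chooses its first best response to that action under $\hat u_i$. The list $L_s$ is constantly this joint action.
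   - Set $\bar\pi(s)=L_s(0)$.
2. For $h=H,\dots,1$, in parallel over $s\in\mathcal S_h$: player 1 draws an independent uniform polynomial $\rho_s$ over $\mathbb F$ of degree less than $q$ and sends its coefficients. Player 2 signals $0$.
3. In each remaining episode $k$, each player uses its own component of $\pi^k(s)=L_s(\rho_s(\alpha_k))$.

## 4 Main results

Fix a finite class $\Phi$ and $\delta\in(0,1)$. Let $q$ be the smallest even integer with $q\ge\log_2(mH|\Phi|/\delta)$.

**Theorem 1 (Upper bound for Algorithm 1).** FLAT runs in time $(AHK)^{O(m^2)}$ times a polynomial in the description length of the game. With probability at least $1-\delta$, every player satisfies

$$\mathrm{Regret}_i(\Phi)\le13\,mAH^2q .$$

The proof is in Appendix C. FLAT does not need to know $\Phi$ or $\delta$. For fixed $m$, the theorem has the following consequences.

- External regret is $O\big(AH^2(S\log A+\log(1/\delta))\big)$.
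- Swap regret is $O\big(AH^2(SA\log A+\log(1/\delta))\big)$.
- Regret is polynomial and independent of $K$ for every class of history-dependent deviations with descriptions of a fixed polynomial length, such as small automata. By [13], no polynomial bound is possible for the class of all deviations unless PPAD has randomized polynomial-time algorithms.

The next theorem answers the question of [11] for two players.

**Theorem 2 (Upper bound for Algorithm 2).** Let $m=2$, and let both players run D-FLAT with parameter $q$. The running time is polynomial in $K$, $q$ and the description length of the game. With probability at least $1-\delta$, both players satisfy

$$\mathrm{Regret}_i(\Phi)\lesssim\begin{cases}AH^2q,&\text{under Assumption 1},\\[2pt] AH^2(A^2+q)\log(AHK),&\text{under Assumption 2}.\end{cases}$$

In particular, under Assumption 1 the swap regret is $O(H^2SA^2\log A)$ with probability at least $1-A^{-SA}$.

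The proof is in Appendix D. The analysis applies to every interval of episodes, which yields a dynamic guarantee.

**Theorem 3 (Dynamic regret).** Let $q'$ be the smallest even integer with $q'\ge\log_2(mHK^2A^S/\delta)$. Run FLAT, or run D-FLAT with parameter $q'$ under Assumption 1. With probability at least $1-\delta$, simultaneously for all players and all comparator sequences,

$$\text{D-Regret}_i\lesssim mAH^2q'\,(1+P_K).$$

The proof is in Appendix E. The comparators may be the best responses of individual episodes, as in [12].

The linear dependence on $P_K$ is essentially necessary. Take $H=1$ and $m=2$, and suppose a polynomial-time algorithm guaranteed $\mathrm{poly}(A)K^\alpha(1+P_K)^\beta$ with $\alpha,\beta\ge0$ and $\alpha+\beta<1$. Since $1+P_K\le2K$, comparing with best responses shows that some episode is an $\epsilon$-Nash equilibrium once $K=\mathrm{poly}(A/\epsilon)$. Finding one in that time is PPAD-hard [8].

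**Technical highlights.** Sampling from an ordinary correlated equilibrium creates two fluctuations of order $\sqrt K$.

First, continuation values vary between episodes, and a deviation can steer toward states whose values happened to be high. Flatness removes this effect: all profiles that can be drawn have nearly the same value functions (Lemma 4).

Second, the local gain $Z$ of a deviation is random. Conditioning on earlier layers fixes the visitation measure, and the margin condition then gives $\mathbb EZ\le-\eta\,\mathbb EZ^2+A/(KH)$. If the total second moment is $\sigma^2$, the sum of gains fluctuates by about $\sigma\sqrt q$ and drifts by $-\eta\sigma^2$. The combined effect is $O(q/\eta)$ for every $\sigma$ (Lemma 5).

**Comparison with existing results.** For general transitions, the corrected bound of [11] depends on an uncontrolled property of the iterates. Their $O(\log K)$ bound requires that players do not affect one another's transitions. The exponent in [24] exceeds $1/2$ for every $H\ge2$. We know of no earlier polynomial-time method with regret $\mathrm{poly}(S,A,H)\cdot o(\sqrt K)$ in general two-player Markov games, even with a known game and shared randomness.

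Our results have limits. The algorithm of [24] is a simple mirror descent rule that handles any number of players and all history-dependent policies. D-FLAT encodes messages in its play, and its running time is a polynomial of high degree. Such encoding is often excluded in normal-form games because it can make the problem trivial [10]. Here it reduces the problem to Theorem 1. We do not extend Theorem 2 to three or more players under the same feedback, or to dynamics that avoid encoding.

# Appendices

## A Implementation of SolveStage

Given $\epsilon\in(0,1]$, set

$$M=\lceil4/\epsilon\rceil,\qquad \mathcal Z=\{0,1/M,\dots,1\}^m,\qquad D=|\mathcal E|,\qquad N=\lceil10D|\mathcal Z|^2/\epsilon^2\rceil .$$

For $z\in\mathcal Z$ and $v\in[0,1]^m$, let $\omega_z(v)=\prod_i(1-M|v_i-z_i|)^+$. These weights sum to one over $z$. Each is $mM$-Lipschitz in $\|\cdot\|_\infty$, and vanishes unless $\|v-z\|_\infty<1/M$.

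**Algorithm 3: SolveStage$(u,\epsilon)$**

1. Set $R_z=0\in\mathbb R^{\mathcal E}$ for each $z\in\mathcal Z$.
2. For $t=1,\dots,N$:
   - Define $\lambda(v)=\mathbf 1+\sum_z\omega_z(v)R_z^+$.
   - Using the search in the proof of Lemma 2, find $v^t\in[0,1]^m$ and $x^t\in\mathcal X$ such that
   $$\|u(x^t)-v^t\|_\infty\le1/M,\qquad\langle\lambda(v^t),f(x^t)\rangle\le D.\tag{4}$$
   - Update $R_z\leftarrow R_z+\omega_z(v^t)f(x^t)$ for all $z$.
3. Let $z^*$ maximize $W_z=\sum_t\omega_z(v^t)$. Return the distribution that selects $x^t$ with probability $\omega_{z^*}(v^t)/W_{z^*}$.

Ties are broken in a fixed order, so the procedure is deterministic.

## B Proofs of technical lemmas

We use the following bounds, which follow from $|g_{iab}|\le1$, $\eta\le1/16$ and $m\ge2$:

$$|f_{iab}|\le2,\qquad|g_{iab}(x)-g_{iab}(x')|\le m\|x-x'\|,\qquad|f_{iab}(x)-f_{iab}(x')|\le3m\|x-x'\|.\tag{5}$$

### B.1 Look-ahead fixed point

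**Lemma 1.** For every positive $\lambda$, the map $F_\lambda$ is a $\frac12$-contraction. Its fixed point satisfies

$$\langle\lambda,f(X(\lambda))\rangle=0,\qquad\|X(\lambda)-X(\lambda')\|\le2A\|\log\lambda-\log\lambda'\|_\infty .$$

*Proof.* The Markov chain tree theorem [4] states that a chain with positive rates $\kappa$ has stationary distribution proportional to $(T_a)_{a\in\mathcal A}$. Here $T_a$ sums, over spanning trees directed toward $a$, the product of the $A-1$ rates on the tree. Consequently,

$$\|\log T-\log T'\|_\infty\le A\|\log\kappa-\log\kappa'\|_\infty .$$

The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, at a point with output $y$, its derivative in direction $\xi$ has norm

$$\sum_ay_a|\xi_a-\langle y,\xi\rangle|\le\Big(\sum_ay_a\xi_a^2\Big)^{1/2}\le\|\xi\|_\infty .$$

The function $\log(1+\eta g)$ is $2\eta$-Lipschitz on $[-1,1]$. Together with (2) and (5), these facts give

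$$\|F_\lambda(x)-F_{\lambda'}(x')\|\le A\|\log\lambda-\log\lambda'\|_\infty+2\eta mA\|x-x'\| .$$

Since $2\eta mA=1/2$, this proves the contraction property and the Lipschitz bound on $X$.

At $x=X(\lambda)$, for each player $i$,

$$\sum_{a\ne b}\lambda_{iab}f_{iab}(x)=\sum_{a\ne b}x_i(a)\,\kappa_{ab}\,\big(u_i(b,x_{-i})-u_i(a,x_{-i})\big).$$

The coefficient of $u_i(c,x_{-i})$ on the right is the flow into $c$ minus the flow out of $c$. It is zero because $x_i$ is stationary for $\kappa$. ∎

### B.2 Computing flat equilibria

**Lemma 2.** SolveStage returns an $\epsilon$-flat equilibrium of $u$. Its running time is $(A/\epsilon)^{O(m^2)}$ times a polynomial in the description length of $u$.

*Proof.* We first show how to satisfy (4). Every entry of every $R_z$ has absolute value at most $2N$. Hence each entry of $\lambda(v)$ lies in $[1,3N]$ and is $2NmM|\mathcal Z|$-Lipschitz in $v$. Its logarithm has the same Lipschitz bound. By Lemma 1, the map

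$$\Gamma:[0,1]^m\to[0,1]^m,\qquad\Gamma(v)=u\big(X(\lambda(v))\big),$$

is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, where $\Lambda=4m^2ANM|\mathcal Z|$. It has a fixed point by Brouwer's theorem. The grid of mesh $1/(2M(\Lambda+1))$ therefore contains a point $v$ with $\|\Gamma(v)-v\|_\infty\le1/(2M)$.

For each $v$ on this grid, compute $x\in\mathcal X$ within distance $\gamma=1/(9mNM)$ of $X(\lambda(v))$. To do so, iterate $F_{\lambda(v)}$, rounding each iterate to a fixed rational grid in $\mathcal X$ with error at most $\gamma/4$. Each iteration solves $m$ linear systems. After $j$ iterations the error is at most $2^{1-j}+\gamma/2$, so $O(\log(1/\gamma))$ iterations suffice. By Lemma 1 and (5),

$$\langle\lambda(v),f(x)\rangle\le D\cdot3N\cdot3m\gamma\le D,\qquad\|u(x)-\Gamma(v)\|_\infty\le m\gamma\le\frac1{2M}.$$

Thus some grid point satisfies (4), and we take the first.

The number of rounds and the size of the search grid are both at most $(A/\epsilon)^{O(m^2)}$. All $v^t$ and $x^t$ lie on fixed rational grids, so all numbers have polynomial bit length. This proves the time bound.

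For the margin condition, consider $\Psi=\sum_z\|R_z^+\|_2^2$. Since $((R+y)^+)^2\le(R^++y)^2$ for real $R,y$, round $t$ increases $\Psi$ by at most

$$2\langle\lambda(v^t)-\mathbf 1,f(x^t)\rangle+\sum_z\omega_z(v^t)^2\|f(x^t)\|_2^2\le2(D+2D)+4D=10D .$$

At termination, every entry of $R_{z^*}$ is therefore at most $\sqrt{10DN}$. Also $W_{z^*}\ge N/|\mathcal Z|$. The output $\nu$ satisfies

$$\mathbb E_\nu f_{iab}=\frac{(R_{z^*})_{iab}}{W_{z^*}}\le|\mathcal Z|\sqrt{10D/N}\le\epsilon$$

for $a\ne b$, and $f_{iaa}=0$.

For flatness, if $\omega_{z^*}(v^t)>0$, then (4) gives $\|u(x^t)-z^*\|_\infty\le2/M$. The payoffs of two support points thus differ by at most $4/M\le\epsilon$. ∎

**Lemma 3.** Let $u$ and $\hat u$ have payoffs in $[0,1]$ that differ by at most $\epsilon_1$. Let $\nu$ be an $\epsilon$-flat equilibrium of $\hat u$. Suppose that $\nu'$ is supported within the support of $\nu$ and that $\|\nu'-\nu\|_1\le\epsilon_2$. Then $\nu'$ is an $(\epsilon+3\epsilon_1+2\epsilon_2)$-flat equilibrium of $u$.

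*Proof.* Replacing $\hat u$ by $u$ changes any payoff difference by at most $2\epsilon_1$. It therefore changes each $f_{iab}$ by at most $2(1+2\eta)\epsilon_1\le3\epsilon_1$. Since $|f_{iab}|\le2$, replacing $\nu$ by $\nu'$ changes its expectation by at most $2\epsilon_2$. ∎

### B.3 Regret decomposition

From now on, $\epsilon=1/(KH)$. Call $(\bar\pi,\{\nu_s\})$ a *flat system* if, for every $s$, the distribution $\nu_s$ is an $\epsilon$-flat equilibrium of $u^s=U^{\bar\pi}(s,\cdot)/H$ and contains $\bar\pi(s)$ in its support. Write $g^s$ and $f^s$ for the functions associated with $u^s$.

**Lemma 4.** Fix a flat system, a player $i$ and a deviation $\phi$. There are functions $Z_h(\pi)\in[-1,1]$, for $h\in[H]$, with the following properties. If $\pi\sim\bigotimes_s\nu_s$, then almost surely

$$V_i^{\phi\diamond\pi}(s_1)-V_i^\pi(s_1)\le H\sum_{h\in[H]}Z_h(\pi)+2H^3\epsilon,\tag{6}$$

and for each $h$,

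$$\mathbb E\big[Z_h(\pi)+\eta Z_h(\pi)^2\big]\le A\epsilon.\tag{7}$$

*Proof.* Let $\pi(s)$ lie in the support of $\nu_s$ for all $s$. Put $e_h=\max_{s\in\mathcal S_h}|V_i^\pi(s)-V_i^{\bar\pi}(s)|$, with $e_{H+1}=0$. For $s\in\mathcal S_h$,

$$V_i^\pi(s)-V_i^{\bar\pi}(s)=\big[U_i^\pi(s,\pi(s))-U_i^{\bar\pi}(s,\pi(s))\big]+H\big[u_i^s(\pi(s))-u_i^s(\bar\pi(s))\big].$$

The first bracket has absolute value at most $e_{h+1}$. By flatness, the second has absolute value at most $\epsilon$. Hence $e_h\le e_{h+1}+H\epsilon$, and

$$|U_i^\pi(s,\mathbf a)-Hu_i^s(\mathbf a)|\le H^2\epsilon\quad\text{for all }s,\mathbf a.\tag{8}$$

Let $w_h^\pi$ be the law of the layer-$h$ history under $\phi\diamond\pi$, and let $s_\tau$ be the last state of a history $\tau$. Define

$$Z_h(\pi)=\sum_\tau w_h^\pi(\tau)\sum_a\pi_i(a\mid s_\tau)\,g^{s_\tau}_{i,a,\phi_\tau(a)}\big(\pi(s_\tau)\big).$$

This is an average of numbers in $[-1,1]$. Substituting (8) into (1) gives (6).

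By Jensen's inequality,

$$Z_h(\pi)+\eta Z_h(\pi)^2\le\sum_\tau w_h^\pi(\tau)\sum_af^{s_\tau}_{i,a,\phi_\tau(a)}\big(\pi(s_\tau)\big).$$

Condition on the restriction of $\pi$ to layers $1,\dots,h-1$. This fixes $w_h^\pi$, while $\pi(s)$ still has law $\nu_s$ for each $s\in\mathcal S_h$. By the margin condition, each inner sum has conditional expectation at most $A\epsilon$. The weights sum to one, which proves (7). ∎

### B.4 Concentration bound

**Lemma 5.** Let $q\ge2$ be even. Let $Z^1,\dots,Z^n\in[-1,1]$ be $q$-wise independent, with $\mathbb E[Z^k+\eta(Z^k)^2]\le c$ for each $k$. With probability at least $1-2^{-q}$,

$$\sum_kZ^k\le nc+3q/\eta .$$

*Proof.* Let $\sigma^2=\sum_k\mathbb E(Z^k)^2$ and $Y=\sum_k(Z^k-\mathbb EZ^k)$. Let $Y'$ be the same sum formed from fully independent variables with the same marginals. Expanding the $q$-th power shows that $\mathbb EY^q=\mathbb E(Y')^q$.

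Set $\theta=(2+\sigma/\sqrt q)^{-1}$, so that $\theta\le1/2$ and $\theta^2\sigma^2\le q$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\mathbb Ee^{\pm\theta Y'}\le e^{\theta^2\sigma^2}\le e^q .$$

Since $|y|^q\le(q/(e\theta))^qe^{\theta|y|}$ for all real $y$, it follows that

$$\mathbb EY^q\le2(q/\theta)^q=2(2q+\sigma\sqrt q)^q .$$

By Markov's inequality, $Y\le6q+3\sigma\sqrt q$ except with probability at most $2\cdot3^{-q}\le2^{-q}$. The hypothesis gives $\sum_k\mathbb EZ^k\le nc-\eta\sigma^2$. Outside the exceptional event,

$$\sum_kZ^k\le nc+6q+3\sigma\sqrt q-\eta\sigma^2\le nc+6q+\frac{9q}{4\eta}\le nc+\frac{3q}\eta,$$

where the last step uses $\eta\le1/8$. ∎

### B.5 Combining the bounds

**Lemma 6.** Fix a flat system, a set $I\subseteq[K]$, a finite class $\Phi$ and an even $q\ge2$. Suppose that the profiles $(\pi^k)_{k\in I}$ are $q$-wise independent, each with law $\bigotimes_s\nu_s$. With probability at least $1-mH|\Phi|2^{-q}$, for all $i$ and all $\phi\in\Phi$,

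$$\sum_{k\in I}\Big[V_i^{\phi\diamond\pi^k}(s_1)-V_i^{\pi^k}(s_1)\Big]\le13\,mAH^2q .$$

*Proof.* For each triple $(i,\phi,h)$, apply Lemma 5 to the variables $Z_h(\pi^k)$. By (7), we may take $c=A\epsilon$. After a union bound, (6) bounds the left side by

$$H^2\big(KA\epsilon+3q/\eta\big)+2KH^3\epsilon=12\,mAH^2q+AH+2H^2\le13\,mAH^2q .\qquad∎$$

## C Proof of Theorem 1

The stage game at a state depends only on the reference profile at later layers. By Lemma 2, the first step of FLAT therefore constructs a flat system. The second step draws independent profiles from $\bigotimes_s\nu_s$. Lemma 6 with $I=[K]$ gives the regret bound, since $mH|\Phi|2^{-q}\le\delta$.

The entries of $\bar\pi$ have a common denominator of polynomial bit length. The bit length of a common denominator of the values grows additively across layers, so every stage game has polynomial description length. There are $S$ calls to SolveStage, each at accuracy $1/(KH)$, and Lemma 2 gives the running time. ∎

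## D Proof of Theorem 2

*Accuracy of the tables.* We have $\zeta>1/(36KH)$. After division by $H$, the feedback error is at most $1/(100KH)\le\zeta/2$. Rounding adds at most $\zeta/2$. By (3) with $z=1$, we obtain $\|\tilde u_i-u_i^s\|_\infty\le\zeta$. Hence $\|\hat u_i-u_i^s\|_\infty\le5\zeta$, whether or not player $i$ is receptive.

*Receptive players decode correctly.* The right side of (3) involves neither the receiver's own signal nor the play at other states of the layer. Messages in both directions and at different states therefore do not interfere.

A receptive player fixes $a^*,b^*$ with $|\tilde u_i(a^*;b^*)-\tilde u_i(a^*;1)|>4\zeta$. It reads its feedback for action $a^*$ in episode $b^*$ of each block.

- Under Assumption 1, it knows $u_i^s(a^*;b^*)$ and $u_i^s(a^*;1)$ exactly from the probe. They differ by more than $2\zeta$, so it can solve (3) for $z$.
- Under Assumption 2, its normalized reading is within $2\zeta$ of $\tilde u_i(a^*;b^*)$ if $z=1$, and within $2\zeta$ of $\tilde u_i(a^*;1)$ if $z=0$. These ranges are disjoint.

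*The players agree.* A player is receptive exactly when its table $\hat u_i$ depends on the opponent's action. A receptive player thus learns from the exchanged table which case applies.

If both are receptive, they run the same deterministic procedure on the same input and obtain the same list. Player 2 also decodes $\rho_s$ in Step 2, because the reference profile on later layers is unchanged.

Otherwise, each player can compute its own prescribed action, and the seed is not needed. The resulting joint action is a pure Nash equilibrium of $\hat u$. Its point mass is $0$-flat for $\hat u$, since $g+\eta g^2\le0$ for $g\in[-1,0]$.

*The lists form a flat system.* Let $\nu_s$ be the law of a uniformly random entry of $L_s$. Rounding the output of SolveStage changes it by at most $2N/|\mathbb F|\le\zeta$ in $\ell_1$ and does not enlarge its support. In either case, Lemma 3 shows that $\nu_s$ is a flat equilibrium of $u^s$ with parameter

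$$\zeta+3\cdot5\zeta+2\zeta=18\zeta\le\frac1{KH}.$$

Its support contains $\bar\pi(s)=L_s(0)$.

*Regret.* Condition on all of Step 1, including the feedback errors. This fixes the flat system before any seed is drawn. A uniform polynomial of degree less than $q$ takes independent uniform values at any $q$ or fewer distinct points. The polynomials at different states are independent. The profiles in Step 3 are therefore $q$-wise independent, each with law $\bigotimes_s\nu_s$.

Let $K_0$ be the number of episodes in Steps 1 and 2. Each contributes at most $H$ to the regret. By Lemma 6, with probability at least $1-\delta$,

$$\mathrm{Regret}_i(\Phi)\le HK_0+26AH^2q .$$

This also holds trivially if play ends before Step 3.

Under Assumption 1, each layer uses three blocks, so $K_0=3AH$. Under Assumption 2, a table has $O(A^2\log(1/\zeta))$ bits and a seed has $q\log_2|\mathbb F|$ bits. Both $1/\zeta$ and $|\mathbb F|$ are polynomial in $AHK$, so

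$$K_0\lesssim AH(A^2+q)\log(AHK).$$

These estimates give the two regret bounds. The running time follows from Lemma 2 with $m=2$ and the polynomial size of $\mathbb F$. ∎

## E Proof of Theorem 3

Let $K_0=0$ for FLAT and $K_0=3AH$ for D-FLAT. Apply Lemma 6 with parameter $q'$ to the class of $A^S$ deterministic Markov policies and to each of the at most $K^2$ intervals of episodes after $K_0$. With probability at least $1-\delta$, no such policy gains more than $B=13mAH^2q'$ on any such interval, for any player. Fix played profiles for which this holds, and take any comparator sequence $\mu^1,\dots,\mu^K$.

Independently for each state $s$, construct random actions $a^1(s),\dots,a^K(s)$ by successive maximal couplings, so that

$$a^k(s)\sim\mu^k(s),\qquad\mathbb P\big(a^k(s)\ne a^{k-1}(s)\big)=\tfrac12\|\mu^k(s)-\mu^{k-1}(s)\|_1 .$$

Each $a^k$ is a deterministic Markov policy. No state is visited twice in an episode, so

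$$V_i^{\mu^k,\pi^k_{-i}}(s_1)=\mathbb E\,V_i^{a^k,\pi^k_{-i}}(s_1).$$

Split the episodes after $K_0$ into maximal intervals on which $a^k$ is constant. The expected number of intervals is at most $1+P_K/2$, and each contributes at most $B$. Taking expectations over the coupling gives

$$\text{D-Regret}_i\le HK_0+B\,(1+P_K/2)\lesssim mAH^2q'\,(1+P_K).\qquad∎$$
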